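# Noisy quantum circuits as universal generative models: capacity and the trade-off between dimension and observable norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation value samplers generate continuous random vectors as expectation values of fixed observables. Their output dimension $M$ can be exponential in the number $n$ of qubits, and for ideal qubits universality then costs an observable norm of about $\sqrt M$. We determine how much of this compression survives when every qubit passes through a noise channel before it is measured. For every channel we find a sharp threshold $G$, given by an entropic formula. Dimension $2^{nr}$ is reachable at the noiseless cost, up to subexponential factors, if $r<G$, and costs exponentially more if $r>G$. For weak noise, $G$ equals the entanglement-assisted capacity, although no entanglement is shared with the readout. For all Pauli noise below the hashing threshold, we determine the exact exponential cost at every rate.

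## I. Introduction

An expectation value sampler turns a classical random input into a quantum state and returns the expectation values of $M$ observables. Barthe, Grossi, Vallecorsa, Tura and Dunjko [BGV+24] proved that these models are universal on $[-1,1]^M$. They showed that universality on $n$ qubits forces $M<4^n$ and an observable norm $\Omega(\sqrt{M/n})$. They also gave a dense encoding of norm $\Theta(M)$ and asked for the optimal trade-off. The norm matters because it governs the number of measurements. For ideal qubits, quantum random access codes [ANTV02] answer the question at exponential scale: norm $\sqrt M$ suffices up to $M=4^{n-1}$ (see [Liu26]).

Such compression looks fragile. It stores data in exponentially weak signals, and local noise damps a Pauli string exponentially in its weight. In this work we find the largest exponential dimension that noisy qubits can generate at the noiseless cost, for every memoryless noise model. For Pauli noise of entropy below one bit, which includes depolarizing error probabilities up to $18.9\%$, we find the whole trade-off curve. The lower bounds allow the state to depend on the input in any way.

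The closest earlier work concerns identification through quantum channels. Hayden and Winter [HW12] determined the quantum identification capacity, and our threshold is their formula with a relaxed constraint. The relaxation matters: their capacity vanishes whenever the quantum capacity does, while ours is positive for every non-constant channel. Our general construction uses their idea of a forgetful environment. Ye, Bergh and Datta [YBD26] and Singh [Sin26] proved upper bounds for classical identification, the latter by the entanglement-assisted capacity. Our general lower bound uses a projector approximation of Beigi and Tomamichel [BT26]. To our knowledge, neither the threshold nor the trade-off was known for noisy samplers or noisy random access codes.

Section II defines the model. Section III constructs universal samplers, and Section IV proves matching necessary conditions. Section V evaluates the threshold for common noise models. The proofs of the theorems are in the appendices.

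## II. Background and Definitions

Logarithms are in base 2. We write $H$ for the Shannon or von Neumann entropy, $h$ for the binary entropy and $D$ for the relative entropy. Throughout, $\mathcal N$ is a fixed non-constant channel between finite-dimensional systems $A$ and $B$. We set $\Phi=\mathcal N^{\otimes n}$ and write $\Phi^*$ for its adjoint.

### A. Definition of noisy expectation value sampling

**Definition 1 (Noisy sampler).** A noisy sampler consists of observables $O_1,\dots,O_M$ on $B^n$ and a measurable preparation $x\mapsto\rho(x)$ of states on $A^n$. For $X$ uniform on $[0,1]^M$, it outputs
$$Y=\big(\operatorname{tr}O_i\Phi(\rho(X))\big)_{1\le i\le M}.$$
The observables are *universal* if every density on $[-1,1]^M$ is approximated arbitrarily well, in Wasserstein distance, by suitable preparations.

The preparation is a parameterized circuit that may discard ancillas. The channel models noise in storage, in transmission or just before measurement.

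**Lemma 1.** *The observables are universal if and only if, for every $y\in[-1,1]^M$, some state $\rho_y$ satisfies $\operatorname{tr}O_i\Phi(\rho_y)=y_i$ for all $i$.*

*Proof.* The set of attainable outputs is compact. If it misses $y$, a density concentrated near $y$ cannot be approximated. Conversely, choose states for the vertices of the cube and interpolate them multi-affinely. Compose this with a map transporting $X$ to the target distribution. ∎

### B. Definition of the overhead

**Definition 2 (Overhead).** Let $\Lambda_n(M)$ be the infimum of $\max_i\|O_i\|$ over universal families, with $\Lambda_n(M)=\infty$ if there are none. The overhead at rate $r\ge0$ is
$$\beta_n(r)=\frac1n\log\frac{\Lambda_n(M)}{\sqrt M},\qquad M=\lceil2^{nr}\rceil .$$

Vanishing overhead means that noise costs nothing at exponential scale. Since a channel use can be ignored, $\Lambda_{n+1}(M)\le\Lambda_n(M)$.

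**Note:** Dividing universal observables by their largest norm $\Lambda$ gives a random access code with worst-case bias $1/\Lambda$ and no shared randomness.

### C. Two information quantities

Let $\rho$ be any state, possibly mixed, on a reference $R$ and $k$ inputs $A^k$. After applying $\mathcal N^{\otimes k}$, its coherent and mutual informations are
$$I(R\rangle B^k)=H(B^k)-H(RB^k),\qquad I(R:B^k)=H(R)+I(R\rangle B^k).$$

**Definition 3 (Generative capacity).** We set $G=\lim_{\delta\downarrow0}G_\delta$, where
$$G_\delta=\sup_{k,\rho}\Big\{\tfrac1k I(R:B^k)\ :\ I(R\rangle B^k)\ge-\delta k\Big\}.$$

A qubit Pauli channel has the form $\mathcal N(\rho)=\sum_e p_eP_e\rho P_e$. Its four eigenvalues are defined by $\mathcal N(P_u)=\eta_uP_u$. If $H(p)<1$, some $p_e$ exceeds $1/2$, so no $\eta_u$ vanishes.

**Definition 4 (Pauli exponent).** With $\|x\|_a=(\sum_j|x_j|^a)^{1/a}$, we set
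$$\beta(r)=\sup_{t\ge0}\,[\,tr-\Psi(t)\,],\qquad
\Psi(t)=\begin{cases}2t+\log\|p\|_{1/(1-t)},&0\le t\le\frac12,\\ \log\|\eta\|_{1/t},&t\ge\frac12.\end{cases}$$

The branches agree at $t=1/2$ by Parseval's identity.

## III. Noisy Circuits as Universal Generators

### A. Universality of a stabilizer encoding circuit

Ordinary error correction would confine all the data to a code space. For expectation values this is unnecessary. We superpose a fixed code state with an unprotected vector carrying the data, and measure the interference between the two branches. Both branches suffer the same error, so the syndrome of the code branch suffices to undo it.

**Theorem 1.** *Let $\mathcal N$ be a Pauli channel with $H(p)<1$, and let $\gamma>0$. For all large $n$ and every integer $0\le k\le(1-H(p)-\gamma)n$, there is a universal sampler of dimension $M=2^{n+k}$ on $n+1$ noisy qubits and $k$ ancillas, with*
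$$\|O_i\|\le\frac{4\sqrt M}{\min_u|\eta_u|}.$$

For $k=0$ this is a pure-state circuit without ancillas, as in [BGV+24]. It uses $\log M+1$ qubits at every noise level below the hashing threshold. The proof is in Appendix B.

### B. Universality under arbitrary noise

For a general channel we replace the two branches by Gaussian random vectors. Their interference survives when the environment cannot tell them apart. This is the origin of the constraint in Definition 3.

**Theorem 2.** *For every channel and every $0\le r<G$, $\ \limsup_n\beta_n(r)\le0$.*

The proof is in Appendix C.

### C. Universality beyond the capacity

At higher rates, the stabilizer encoding can correct a smaller, atypical set of errors and compensate with larger observables. Near the maximal rate, it is better to measure Pauli strings of a fixed type. Appendix D combines the two designs.

**Theorem 3.** *For every Pauli channel with $H(p)<1$ and every $0\le r<2$, $\ \limsup_n\beta_n(r)\le\beta(r)$.*

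## IV. Necessary conditions for universality

### A. Reduction to a single state

The map $y\mapsto\rho_y$ may be highly nonlinear. The next lemma, proved in Appendix E, replaces it by one state on which many observables remain orthonormal after the noise. Put $\kappa^2=2n\ln|A|$.

**Lemma 2.** *Let $O_1,\dots,O_M$ be universal. Write $\Lambda=\max_i\|O_i\|$ and $v=\max_i\|\Phi^*(O_i^2)\|$. There are a state $\sigma$ on $A^n$ and Hermitian operators $Q_1,\dots,Q_m$ on $B^n$, with $m\ge M/4$, such that*
$$\operatorname{Re}\operatorname{tr}\sigma\,\Phi^*(Q_a)\Phi^*(Q_b)=\delta_{ab},\qquad \sum_aQ_a^2\le L^2I,$$
*where $L=\sqrt5\,\kappa\min\{\Lambda,\ 8\kappa v/\sqrt M\}$.*

Since $\Phi^*(Q)^2\le\Phi^*(Q^2)$, the lemma gives $m\le L^2$. This recovers the bound $\Lambda=\Omega(\sqrt{M/n})$ of [BGV+24] and shows that $\liminf_n\beta_n(r)\ge0$ at every rate.

### B. Observable variance above the capacity

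The cost of estimating an expectation value by averaging is set by the variance, which can be much smaller than the squared norm. Above $G$, even the worst-case variance is exponentially too large.

**Theorem 4.** *For every channel and every $r>G$, there is $\gamma>0$ with the following property. For all large $n$, every universal family of $M=\lceil2^{nr}\rceil$ observables contains one whose variance on some state $\Phi(\rho)$ is at least $M2^{2\gamma n}$. In particular, $\beta_n(r)\ge\gamma$.*

The proof is in Appendix F.

### C. Observable norm under Pauli noise

**Theorem 5.** *For every $t\ge0$ there is $c_t>0$ such that every Pauli channel satisfies, for all $n$ and $M$,*
$$\Lambda_n(M)\ge c_t\,n^{-1/2}\,M^{1/2+t}\,2^{-n\Psi(t)}.$$

The proof is in Appendix G.

### D. Asymptotic optimality

The necessary conditions match the constructions. This gives our two main results.

**Corollary 1 (Capacity).** *For every non-constant channel, $\beta_n(r)\to0$ if $0\le r<G$, and $\liminf_n\beta_n(r)>0$ if $r>G$.*

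**Corollary 2 (Complete trade-off).** *For every Pauli channel with $H(p)<1$ and every $0\le r<2$,*
$$\Lambda_n(\lceil2^{nr}\rceil)=2^{\,n\,[\,r/2+\beta(r)\,]+o(n)}.$$

The curve $\beta$ vanishes up to $r=2-H(p)$. It then follows an arc attained by stabilizer encodings, a segment of slope $1/2$, and an arc attained by Pauli strings.

## V. Characterizing the capacity of common noise models

Let $C$ be the classical capacity of $\mathcal N$, and let $C_E=\max I(R:B)$ be its entanglement-assisted capacity [BSST02].

**Corollary 3.**

1. *Every channel satisfies $C\le G\le C_E$.*
2. *If some input attaining $C_E$ has non-negative coherent information, then $G=C_E$. This covers all degradable channels, and all Pauli channels with $H(p)\le1$.*
3. *For qubit erasure with probability $q<1$, $\ G=2(1-q)$ if $q\le\frac12$, and $G=1-q$ if $q>\frac12$.*

*Proof.* Additivity of $C_E$ gives $I(R:B^k)\le kC_E$, hence $G\le C_E$. For the lower bound, let $R$ hold the message of a capacity-achieving classical code. Fano's inequality gives $H(R|B^k)=o(k)$, hence $G\ge C$. Item 2 follows by taking $k=1$, and it includes erasure with $q\le1/2$.

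For $x=1-q<1/2$, we use a concavity argument familiar from entropic proofs of quantum Singleton bounds. Decompose the input on $RA^k$ into pure states with a classical label $J$. Let $g(s)=\mathbb E\,H(A_S|J)$, where $S$ contains each site independently with probability $s$. Strong subadditivity makes $g$ concave. Data processing and purity give
$$I(R:B^k)\le I(RJ:B^k)\le xk+g(1)-g(1-x),$$
$$-\delta k\le I(R\rangle B^k)\le I(R\rangle B^kJ)=g(x)-g(1-x).$$
By concavity,
$$\frac{g(1)-g(1-x)}{x}\le\frac{g(1-x)-g(x)}{1-2x}\le\frac{\delta k}{1-2x}.$$
Hence $G\le x=C$. ∎

The generative capacity therefore drops by a factor of two as the erasure probability passes $1/2$. Table I illustrates the gain over simpler designs under depolarizing noise. Its first row is item 1 applied to the noise followed by complete dephasing.

| Design | Rate with vanishing overhead |
|---|---|
| Diagonal observables, as in the dense encoding of [BGV+24] | at most $0.79$ |
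| Hashing code followed by the best noiseless encoding | $1.27$ |
| Stabilizer encoding of Theorem 1 (optimal) | $1.63$ |

*Table I. Rates for depolarizing noise with error probability $0.05$. The noiseless rate is $2$.*

## VI. Contributions and discussion

The exponential compression offered by expectation value samplers survives every non-constant memoryless noise. Corollary 1 gives the exact rate up to which it is free at exponential scale. Corollary 2 gives the price of every higher rate for Pauli noise below the hashing threshold, and so determines the noisy Pareto frontier at that scale.

We place no limit on gate counts, and the noise acts once, between an ideal preparation and an ideal measurement. The formula for $G$ is regularized in general. Efficient circuits, noise inside the gates, and the full trade-off for other channels remain open.

## Appendix A: From interference codes to universal observables

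We use the following bounds [Tro15, Theorems 4.1.1 and 4.6.1]. Let $Z=\sum_a\varepsilon_aZ_a$, with independent uniform signs and $d\times d$ matrices $Z_a$. Put $w=\max\{\|\sum Z_aZ_a^\dagger\|,\|\sum Z_a^\dagger Z_a\|\}$. Then
$$\Pr[\|Z\|\ge u]\le2d\,e^{-u^2/2w},\qquad \mathbb E\|Z\|^2\le2w(1+\ln 2d). \tag{1}$$
The second bound follows by integrating the first. If the $Z_a$ are Hermitian, then
$$\mathbb E\,\lambda_{\max}(Z)\le\sqrt{2w\ln d}. \tag{2}$$

**Definition 5 (Interference code).** A code of size $m$ consists of

- a unit vector $\psi\in A^n\otimes F$, where $F$ is an ancilla;
- vectors $\phi_1,\dots,\phi_m\in A^n\otimes F$ with $\sum_b|\phi_b\rangle\langle\phi_b|\le I$;
- operators $T_1,\dots,T_m$ on $B^n$ with $\sum_aT_aT_a^\dagger\le mI$ and $\sum_aT_a^\dagger T_a\le mI$.

Its transfer matrix is $W_{ab}=\langle\psi|\Phi^*(T_a)|\phi_b\rangle$. It has parameters $(m,\theta,\xi)$, with $\theta>0$, if
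$$|\operatorname{tr}W|\ge\theta m,\qquad\|W\|_2^2\le\xi\theta^2m .$$

All three parameters multiply under tensor products. One may always take $\xi=\theta^{-2}$, because the Kadison–Schwarz inequality gives
$$\|W\|_2^2\le\sum_a\|\Phi^*(T_a)^\dagger\psi\|^2\le\sum_a\langle\psi|\Phi^*(T_aT_a^\dagger)|\psi\rangle\le m .$$

**Lemma 3.** *A code with parameters $(m,\theta,\xi)$ gives, for every $M\le m/(4\xi)$,*
$$\Lambda_{n+2}(M)\le c_{\mathcal N}\sqrt{\xi nM}/\theta,$$
*where $c_{\mathcal N}$ depends only on the channel.*

*Proof.* The singular values of $W$ sum to at least $\theta m$, and those below $\theta/2$ contribute at most $\theta m/2$. By Cauchy–Schwarz, the number $K$ of remaining ones is at least $m/(4\xi)$. Also $K\le\operatorname{rank}W\le|B|^{2n}$.

Unitary mixing of the $T_a$, and of the $\phi_b$, preserves their constraints. We may thus assume that $W$ is diagonal, with $W_{aa}\ge\theta/2$ for $a\le K$. Let $U$ be the unitary Fourier matrix of order $K$, and put
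$$T'_j=\sum_{a\le K}U_{ja}\,\varepsilon_aT_a .$$
Apply (1) with $w\le m/K\le4\xi$, and take a union bound. Some choice of signs gives $\|T'_j\|=O(\sqrt{\xi n})$ for every $j\le K$.

Fix $y\in[-1,1]^M$ and pad it with zeros to length $K$. The matrix $(U_{ja}\varepsilon_aW_{aa})$ has an inverse of norm at most $2/\theta$. Hence some combination $\phi$ of the $\phi_b$ satisfies
$$\langle\psi|\Phi^*(T'_j)|\phi\rangle=y_j,\qquad\|\phi\|\le s:=2\sqrt M/\theta .$$
Write $\operatorname{tr}_F|\phi\rangle\langle\psi|=\Delta'+i\Delta''$, with Hermitian $\Delta',\Delta''$ of trace norm at most $s$. Splitting $T'_j$ into Hermitian parts in the same way,
$$y_j=\operatorname{tr}(\operatorname{Re}T'_j)\Phi(\Delta')-\operatorname{tr}(\operatorname{Im}T'_j)\Phi(\Delta'').$$

Two further channel uses turn these operators into a state. Since $\mathcal N$ is not constant, there are states $\pi_\pm$ and a Hermitian $Z$ with $\operatorname{tr}Z\mathcal N(\pi_\pm)=\pm1$. Let $\pi_0=(\pi_++\pi_-)/2$. Using the positive and negative parts of $\Delta'$ and $\Delta''$, set
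$$\rho_y=\frac1{2s}\sum_\pm\big(\Delta'_\pm\otimes\pi_\pm\otimes\pi_0+\Delta''_\pm\otimes\pi_0\otimes\pi_\pm\big)+\mu\,\pi_0^{\otimes(n+2)},$$
where $\mu\ge0$ makes the trace one. After the noise, the observables
$$O_j=2s\,\big(\operatorname{Re}T'_j\otimes Z\otimes I-\operatorname{Im}T'_j\otimes I\otimes Z\big)$$
have expectation values $y_j$. They do not depend on $y$, so Lemma 1 applies. ∎

## Appendix B: Construction of the stabilizer encoding circuit

Label Hermitian Pauli strings by $u\in\mathbb F_2^{2n}$, and define the sign $\chi$ by $P_eP_u=\chi(e,u)P_uP_e$. Write $\mathbf p=p^{\otimes n}$.

Let $S$ be an isotropic subspace of dimension $n-k$, with code projector $\Pi_0$ and symplectic complement $S^\perp$. The projectors $\Pi_e=P_e\Pi_0P_e$ and $\Pi_f$ coincide if $e+f\in S^\perp$, that is, if $e$ and $f$ have the same syndrome. Otherwise they are orthogonal.

Let $\mathcal C$ be a set of errors with distinct syndromes, and let $\psi$ purify $\Pi_0/2^k$ with $k$ ancillas. For $u$ in a set of $m=2^{n+k}$ representatives modulo $S$, define
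$$\phi_u=P_u\psi,\qquad T_u=\sum_{e\in\mathcal C}\chi(e,u)\,\Pi_eP_u .$$
For such representatives, $\operatorname{tr}\Pi_eP_uP_v=2^k\delta_{uv}$. So the $\phi_u$ are orthonormal, and the $T_u$ are contractions. From $\Phi(P_v\Pi_0)=\sum_f\mathbf p_f\chi(f,v)P_v\Pi_f$ we obtain
$$W_{uv}=\delta_{uv}\sum_{l\in S^\perp}\nu(l)\chi(l,u),\qquad\nu(l)=\sum_{e\in\mathcal C}\mathbf p_{e+l}.$$
The functions $\chi(\cdot,u)$ are all the characters of $S^\perp$, and $\sum_{l\in S^\perp}\nu(l)\le1$. Therefore
$$\operatorname{tr}W=m\,\mathbf p(\mathcal C),\qquad\|W\|_2^2=m\sum_{l\in S^\perp}\nu(l)^2,\qquad W_{uu}\ge2\mathbf p(\mathcal C)-1. \tag{3}$$

We choose $S$ uniformly at random, as in hashing [BDSW96]. The symplectic group is transitive on non-zero vectors, so
$$\Pr[l\in S^\perp]\le2^{-(n-k)}\qquad(l\ne0). \tag{4}$$
Given a set $\mathcal T$ of errors, we let $\mathcal C$ consist of those sharing their syndrome with no other member of $\mathcal T$. By (4), each member is lost with probability at most $|\mathcal T|2^{-(n-k)}$.

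*Proof of Theorem 1.* Take a typical set $\mathcal T$ with $|\mathcal T|\le2^{n(H(p)+\gamma/2)}$ and $\mathbf p(\mathcal T)\to1$. For large $n$, some $S$ gives $\mathbf p(\mathcal C)\ge3/4$. Then $W_{uu}\ge1/2$ by (3). For $y\in[-1,1]^M$, with $M=m$, the vector
$$\phi=\frac1{2\sqrt M}\sum_u\frac{y_u}{W_{uu}}\phi_u$$
has norm at most one. Choose $\varphi\in[0,\pi/4]$ with $\sin2\varphi=\|\phi\|$, and prepare
$$\cos\varphi\,|0\rangle\psi+\sin\varphi\,|1\rangle\,\phi/\|\phi\|,$$
omitting the second term if $\phi=0$. The channel is self-adjoint and invertible as a linear map. Hence
$$O_u=2\sqrt M\,\big(\mathcal N^{-1}(|0\rangle\langle1|)\otimes T_u+\text{h.c.}\big)$$
has noisy expectation value $2\sqrt M\operatorname{Re}\langle\psi|\Phi^*(T_u)|\phi\rangle=y_u$. Finally, $\|\mathcal N^{-1}(|0\rangle\langle1|)\|\le1/\min_u|\eta_u|$. ∎

## Appendix C: Proof of Theorem 2

Let $V:A\to BE$ be a Stinespring isometry of $\mathcal N$. We identify input vectors with their images under copies of $V$. A system subscript on a vector denotes its marginal.

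Fix $\delta>0$ and a state on $RA^k$ with $I(R\rangle B^k)\ge-\delta k$. Purify it by $F$, and let $\tau$ be the marginal on $A^kF$. Put
$$s_A=H(\tau),\qquad s_B=H(B^k),\qquad s_E=H(E^kF).$$
The coherent information is $s_B-s_E$, and the mutual information is $I_0=s_A+s_B-s_E$. If $s_B>s_E$, append to $F$ an independent state of entropy $s_B-s_E$. We may therefore assume
$$s_A\ge I_0,\qquad s_E-s_B\le\delta k .$$

**Gaussian vectors.** Take $\ell$ copies, with $n=k\ell$ and $\ell\to\infty$. Write $\hat E=E^nF^\ell$. Let $\tau'$ be the restriction of $\tau^{\otimes\ell}$ to a typical subspace, so that
$$\operatorname{tr}\tau'\to1,\qquad\lambda:=\|\tau'\|\le2^{-\ell s_A+\delta n},\qquad m:=\operatorname{rank}\tau'\le2^{\ell s_A+\delta n}.$$
Choose typical projectors $\Pi_B$ and $\Pi_E$, each of probability tending to one, with
$$\Pi_B\tau_B^{\otimes\ell}\Pi_B\le2^{-\ell s_B+\delta n}I,\qquad\operatorname{rank}\Pi_E\le2^{\ell s_E+\delta n}.$$

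Temporarily give the readout a noiseless register $J$ of dimension $K=\lceil2^{4\delta n}\rceil$. Let $u,v$ be independent circular complex Gaussian vectors with covariance $(I_J/K)\otimes\tau'$. The vector $u'=(\Pi_B\otimes\Pi_E)u$ satisfies $\mathbb E\|u-u'\|^2\to0$. Wick's formula gives
$$\mathbb E\|u'_{\hat E}-\mathbb Eu'_{\hat E}\|_2^2=\operatorname{tr}\big[(\mathbb Eu'_{JB^n})^2\big]\le2^{-\ell s_B+\delta n}/K .$$
The rank bound on $\Pi_E$ then yields $\mathbb E\|u'_{\hat E}-\mathbb Eu'_{\hat E}\|_1\le2^{-\delta n/2}$. The same holds for $v$, so $\mathbb E\|u_{\hat E}-v_{\hat E}\|_1\to0$.

By Uhlmann's theorem and the Powers–Størmer inequality,
$$\big\|\operatorname{tr}_{\hat E}|u\rangle\langle v|\big\|_1=\big\|\sqrt{u_{\hat E}}\sqrt{v_{\hat E}}\big\|_1\ge\tfrac12\big(\|u\|^2+\|v\|^2-\|u_{\hat E}-v_{\hat E}\|_1\big).$$
The mean of this quantity is at least $1/2$ for large $\ell$.

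**Removing the noiseless register.** Write $u=K^{-1/2}\sum_j|j\rangle u_j$, and likewise for $v$. All components are independent with covariance $\tau'$. The triangle inequality over the $K^2$ blocks gives
$$\mathbb E\big\|\operatorname{tr}_{\hat E}|u_1\rangle\langle v_1|\big\|_1\ge\frac1{2K}.$$
Since $\mathbb E\|v_1\|\le1$, this remains true with $v_1$ replaced by some fixed unit input vector $\psi$.

**The code.** Write $u_1=\sqrt\lambda\sum_{b\le m}g_b\phi_b$, with independent standard complex Gaussians $g_b$ and $\sum_b|\phi_b\rangle\langle\phi_b|=\tau'/\lambda\le I$. The polar decomposition of $Z_g=\operatorname{tr}_{\hat E}|u_1\rangle\langle\psi|$ supplies a contraction $U_g$ with $\operatorname{tr}U_gZ_g=\|Z_g\|_1$. Set
$$T_a=\sqrt m\,\mathbb E[g_aU_g].$$
Bessel's inequality, applied to $U_gz$ and $U_g^\dagger z$ for each vector $z$, gives both constraints on the $T_a$. Moreover,
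$$\frac{\operatorname{tr}W}m=\frac{\mathbb E\|Z_g\|_1}{\sqrt{m\lambda}}\ge\theta:=\tfrac14\,2^{-5\delta n}.$$

For large $\ell$ we have $m\ge\operatorname{tr}\tau'/\lambda\ge2^{\ell s_A-\delta n-1}$. Apply Lemma 3 with $\xi=\theta^{-2}$. Other block lengths are handled by ignoring fewer than $k$ uses. We obtain
$$\limsup_n\beta_n(r)\le10\delta\qquad\text{for }r<I_0/k-11\delta .$$
For every $\delta$, the ratio $I_0/k$ can be taken arbitrarily close to $G_\delta\ge G$. Letting $\delta\to0$ proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Call a pair $(r,b)$ *attained* if there are codes with $m=2^{nr+o(n)}$, $\theta=2^{-nb+o(n)}$ and $\xi=2^{o(n)}$. Lemma 3 then gives $\limsup_n\beta_n(r')\le b$ for all $r'<r$. Tensor products show that attained pairs form a convex set.

**Stabilizer encodings.** Fix $0\le t\le1/2$. Put $\alpha=1/(1-t)$ and $q_t\propto p^\alpha$. The Gibbs variational principle reads
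$$\log\|p\|_\alpha=\max_q\,[-D(q\|p)-tH(q)]=-D(q_t\|p)-tH(q_t). \tag{5}$$
Comparing with $q=p$ shows that $H(q_t)\le H(p)<1$.

Let $\mathcal T$ be a type class whose type is supported on the support of $p$ and tends to $q_t$. Use the random code of Appendix B with $n-k=\lceil\log|\mathcal T|\rceil+3$, which is at most $n$ for large $n$. Then $\mathbb E|\mathcal T\setminus\mathcal C|\le|\mathcal T|/8$.

We must also control the errors that are not corrected. Pointwise, $\nu\le1_{\mathcal T}*\mathbf p$. Young's convolution inequality gives
$$\|1_{\mathcal T}*\mathbf p\|_2\le|\mathcal T|^{1/2+t}\,\|p\|_\alpha^n .$$
Together with (4) and (5), this yields
$$\mathbb E\sum_{l\in S^\perp\setminus\{0\}}\nu(l)^2\le|\mathcal T|^{2t}\|p\|_\alpha^{2n}=2^{-2nD(q_t\|p)+o(n)}.$$
By Markov's inequality, some $S$ has $|\mathcal C|\ge|\mathcal T|/2$ and a sum at most twice this bound. All members of $\mathcal T$ are equally likely, so (3) gives
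$$\theta=\mathbf p(\mathcal C)=2^{-nD(q_t\|p)+o(n)},\qquad\xi=2^{o(n)}.$$
Thus $(r,b)=(2-H(q_t),\,D(q_t\|p))$ is attained. By (5), it satisfies $b=tr-\Psi(t)$.

**Pauli strings.** Fix $t\ge1/2$ and put $w_t\propto|\eta|^{1/t}$. Let $\psi$ be maximally entangled. Take $\phi_u=P_u\psi$ and $T_u=P_u$, with $u$ in a type class whose type tends to $w_t$. These strings share one eigenvalue of $\Phi$, and $W$ is that eigenvalue times the identity. Hence
$$(r,b)=\Big(H(w_t),\ -\sum_uw_t(u)\log|\eta_u|\Big)$$
is attained, and again $b=tr-\Psi(t)$.

**Joining the arcs.** The two pairs obtained at $t=1/2$ lie on the line $b=r/2-\Psi(1/2)$, and the segment between them is attained. We thus have a continuous path of attained pairs, each with $b\le\beta(r)$. It starts at $(2-H(p),0)$, and its rate tends to $2$ as $t\to\infty$.

Every rate in $[2-H(p),2)$ occurs on this path. The function $\beta$ is non-negative, convex and finite on $(-\infty,2)$, hence continuous there. Approaching a given rate from above proves the theorem on this interval. The starting point covers all smaller rates. ∎

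## Appendix E: Proof of Lemma 2

The argument combines Rademacher linearization, as in the K-convexity theory of Maurey and Pisier, with the optimality condition for A-optimal experimental designs.

Put $\hat O_i=\Phi^*(O_i)$ and $\Gamma(\sigma)_{ij}=\operatorname{Re}\operatorname{tr}\sigma\hat O_i\hat O_j$. Let $c$ be a real $M\times M$ matrix and set $Z_i=\sum_jc_{ij}\hat O_j$. For $y$ uniform on $\{\pm1\}^M$, Lemma 1 and (2) give
$$\operatorname{tr}c=\mathbb E\operatorname{tr}\Big(\rho_y\sum_iy_iZ_i\Big)\le\kappa\Big\|\sum_iZ_i^2\Big\|^{1/2}=\kappa\max_{\sigma'}\big(\operatorname{tr}c^Tc\,\Gamma(\sigma')\big)^{1/2}. \tag{6}$$

Universality makes the $\hat O_i$ linearly independent, so $\Gamma$ is invertible at the maximally mixed state. Choose $\sigma$ minimizing $s=\operatorname{tr}\Gamma(\sigma)^{-1}$, and write $\Gamma=\Gamma(\sigma)$. Differentiating along the segment to any state $\sigma'$ gives
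$$\operatorname{tr}\Gamma^{-2}\Gamma(\sigma')\le s .$$
Taking $c=\Gamma^{-1}$ in (6) yields $s\le\kappa\sqrt s$, that is, $s\le\kappa^2$. So at least $M/2$ eigenvalues of $\Gamma$ are at least $M/(2\kappa^2)$.

Let $\Lambda'=\min\{\Lambda,8\kappa v/\sqrt M\}$. Obtain $O'_i$ from $O_i$ by replacing with zero the eigenvalues of modulus above $\Lambda'$. If $\Lambda'=\Lambda$, nothing changes. Otherwise we use $\pm(O_i-O'_i)\le O_i^2/\Lambda'$. In both cases,
$$\|\Phi^*(O_i-O'_i)\|\le\sqrt M/(8\kappa).$$
The real Gram matrix of these differences at $\sigma$ has trace at most $M^2/(64\kappa^2)$. It is therefore at most $M/(16\kappa^2)$ on a subspace of dimension at least $3M/4$.

Intersect this subspace with the span of the large eigenvectors of $\Gamma$, and use the triangle inequality. Since $(2^{-1/2}-1/4)^2>1/5$, the real Gram matrix of the $\Phi^*(O'_i)$ at $\sigma$ has $m\ge M/4$ eigenvalues $\gamma_a\ge M/(5\kappa^2)$. With corresponding orthonormal eigenvectors $z_a$, set
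$$Q_a=\gamma_a^{-1/2}\sum_iz_{ai}O'_i .$$
These operators have the required orthonormality, and
$$\sum_aQ_a^2\le\frac{5\kappa^2}M\sum_i(O'_i)^2\le L^2I.\qquad∎$$

## Appendix F: Proof of Theorem 4

Let $\Pi=(VV^\dagger)^{\otimes n}$ project onto the possible joint states of $B^nE^n$. We use [BT26, Lemma 3] with degree $\lfloor\vartheta n\rfloor$.

**Projector approximation (Beigi and Tomamichel).** *There is a universal $c>0$ such that, for each $0<\vartheta<1/2$ and all large $n$, some operator $\tilde\Pi$ satisfies*
$$\Pi\tilde\Pi=\Pi,\qquad\|\tilde\Pi-\Pi\|\le2^{-c\vartheta^2n},\qquad\tilde\Pi=2^{nf(\vartheta)}\sum_j\mu_j\,X_j\otimes Y_j .$$
*Here $f(\vartheta)=h(\vartheta)+\vartheta\log(2|B|^2)$, $\mu$ is a probability distribution, and $X_j,Y_j$ are contractions on $B^n$ and $E^n$.*

Since $r>G$, we can fix $\vartheta$ so small that $\delta=2f(\vartheta)+2c\vartheta^2$ satisfies $G_\delta+\delta<r$.

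**An input of large entropy.** Apply Lemma 2, and let $\psi$ purify $\sigma$ with $|F|=|A|^n$. For $g$ uniform on $\{\pm1\}^m$, put
$$Q_g=m^{-1/2}\sum_ag_aQ_a,\qquad\phi_g=\Phi^*(Q_g)\psi,\qquad\tau=\mathbb E|\phi_g\rangle\langle\phi_g| .$$
The complex Gram matrix $\mathsf G$ of the vectors $\Phi^*(Q_a)\psi$ has real part $I$, so every $\phi_g$ is a unit vector. Also $\mathsf G\le\mathsf G+\overline{\mathsf G}=2I$. Hence $\|\tau\|\le2/m$ and
$$H(\tau)\ge\log M-3. \tag{7}$$
By (1) and the value of $L$,
$$\zeta^2:=\mathbb E\|Q_g\|^2=O(nL^2/m)=O(n^3v^2/M^2). \tag{8}$$
We show that $\zeta\le2^{c\vartheta^2n/2}$ is impossible for large $n$. Suppose it holds.

**The environment learns little about $g$.** This step adapts the marginal estimate in [BT26]. Write $\hat E=E^nF$ and identify vectors with their images under $V^{\otimes n}$. Then $\phi_g=\Pi Q_g\psi$.

The vector $\tilde\Pi Q_g\psi$ projects onto $\phi_g$, so its norm is at least one. Let $\tilde\phi_g$ be its normalization. The trace distance between $\tilde\phi_g$ and $\phi_g$ is at most $2^{-c\vartheta^2n}\|Q_g\|$, and its mean is at most $2^{-c\vartheta^2n/2}$.

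Convexity of $z\mapsto|z\rangle\langle z|$, followed by the partial trace over $B^n$, gives
$$(\tilde\phi_g)_{\hat E}\le2^{2nf(\vartheta)}\|Q_g\|^2\,\omega,\qquad\omega=\sum_j\mu_jY_j\psi_{\hat E}Y_j^\dagger .$$
The operator $\omega$ is independent of $g$ and has trace at most one. The Holevo information of the ensemble $(\tilde\phi_g)_{\hat E}$ is therefore at most
$$\mathbb E\,D\big((\tilde\phi_g)_{\hat E}\,\|\,\omega\big)\le2nf(\vartheta)+\log\zeta^2\le2nf(\vartheta)+c\vartheta^2n .$$
As $\log|\hat E|=O(n)$, Fannes' inequality transfers this bound to the $\phi_g$ with error $o(1)$. For large $n$,
$$H(\tau_{\hat E})-\mathbb E\,H\big((\phi_g)_{\hat E}\big)\le\delta n .$$

**Conclusion.** Each $\phi_g$ is pure, so
$$\mathbb E\,H\big((\phi_g)_{\hat E}\big)=\mathbb E\,H\big((\phi_g)_{B^n}\big)\le H(\tau_{B^n}).$$
If $R$ purifies $\tau$, it follows that $I(R\rangle B^n)=H(\tau_{B^n})-H(\tau_{\hat E})\ge-\delta n$. The marginal on $RA^n$ is thus admissible in Definition 3. By (7),
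$$nG_\delta\ge I(R:B^n)\ge nr-3-\delta n,$$
which contradicts the choice of $\delta$ for large $n$.

Hence $\zeta>2^{c\vartheta^2n/2}$, and (8) gives $v=\Omega(Mn^{-3/2}2^{c\vartheta^2n/2})$. Take an observable and an input attaining the second moment $v$. Mix that input equally with $\rho_0$, on which the observable has mean zero. The mixture has second moment at least $v/2$ and squared mean at most $v/4$, so its variance is at least $v/4$. The theorem follows with $\gamma=c\vartheta^2/5$. ∎

## Appendix G: Proof of Theorem 5

Apply Lemma 2, so that $m\ge M/4$ and $L\le\sqrt5\,\kappa\Lambda$. Let $\mathcal L$ be any set of at most $m/4$ Pauli strings.

The quadratic form $z\mapsto2^{-n}\operatorname{tr}[(\sum_az_aQ_a)^2]$ has trace at most $L^2$. It is thus at most $4L^2|z|^2/m$ on a subspace of dimension at least $3m/4$. Restrict further to combinations whose Pauli coefficients in $\mathcal L$ vanish. After an orthogonal change of basis, $m'\ge m/2$ operators remain. They still satisfy both relations of Lemma 2, and
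$$Q_a=\sum_{u\notin\mathcal L}o_{au}P_u,\qquad\|o\|\le2L/\sqrt m .$$

Split $p^{\otimes n}=p'+p''$ into non-negative parts. This splits the self-adjoint map $\Phi$ as $\Phi'+\Phi''$. Let $\eta''_u$ be the eigenvalues of $\Phi''$. We measure tuples $(Z_a)_{a\le m'}$ of Hermitian operators in the seminorm $(\sum_a\operatorname{tr}\sigma Z_a^2)^{1/2}$.

The tuple $(\Phi(Q_a))$ has seminorm $\sqrt{m'}$. Each tuple $(P_eQ_aP_e)$ has seminorm at most $L$, so $(\Phi'(Q_a))$ has seminorm at most $\|p'\|_1L$. For every unit vector $z$,
$$\sum_a\|\Phi''(Q_a)z\|^2\le\|o\|^2\sum_{u\notin\mathcal L}\|\eta''_uP_uz\|^2=\|o\|^2\sum_{u\notin\mathcal L}(\eta''_u)^2 .$$
The triangle inequality gives
$$\sqrt{m/2}\le L\bigg[\|p'\|_1+\frac2{\sqrt m}\Big(\sum_{u\notin\mathcal L}(\eta''_u)^2\Big)^{1/2}\bigg]. \tag{9}$$

**The case $t\le1/2$.** Take $\mathcal L=\emptyset$. Put $\alpha=1/(1-t)$, $N=\|p\|_\alpha^n$ and $x=4^n/m$. Let $p'$ contain the entries larger than $Nx^{-1/\alpha}$. Then
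$$\|p'\|_1\le Nx^t,\qquad\|p''\|_2^2\le N^2x^{2t-1}.$$
Parseval's identity gives $\sum_u(\eta''_u)^2=4^n\|p''\|_2^2$. The bracket in (9) is therefore at most $3Nx^t=3\cdot2^{n\Psi(t)}m^{-t}$.

**The case $t\ge1/2$.** Take $p'=0$, and let $\mathcal L$ contain the $\lfloor m/4\rfloor$ strings with the largest $|\eta''_u|$. Put $N=\|\eta\|_{1/t}^n$. Outside $\mathcal L$ we have $|\eta''_u|\le N(4/m)^t$, so
$$\sum_{u\notin\mathcal L}(\eta''_u)^2\le\big(N(4/m)^t\big)^{2-1/t}N^{1/t}=N^2(4/m)^{2t-1}.$$
The bracket in (9) is at most $4^t\,2^{n\Psi(t)}m^{-t}$.

In both cases, substituting $m\ge M/4$ and $L=O(\sqrt n\,\Lambda)$ proves the theorem. ∎
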